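\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\1}{\mathbf 1}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\EGS}{\mathcal E_{\rm GS}}
\newcommand{\tGS}{t_{\rm GS}}
\newcommand{\Trel}{T_{\rm rel}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Sharp Threshold for the Speed-up of the\\ Discrete Metropolis-Adjusted Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Metropolis-adjusted proximal sampler (DMAPS) is a score-based algorithm on the hypercube which outperforms Gibbs sampling on small multi-modal examples. We study how large this gain can be in high dimension $d$, over all scores and all step-sizes. Let $\beta_2$ be the largest absolute second derivative of the log-target. If $d\beta_2\le L$ for a constant $L<2$, the gain in relaxation time is at most polynomial in $d$. The value $2$ is sharp: for every $L>2$, DMAPS with a randomized step-size gains an exponential factor on the Curie-Weiss model, and we compute the optimal rate. Whenever $d\beta_2$, or the operator norm of the Hessian, is bounded, DMAPS mixes in polynomial time from warm starts only if Gibbs sampling does. Finally, on mixtures of a fixed number of well-separated product distributions with a common noise level, DMAPS is exponentially slow for every score, while a variant with two auxiliary draws has a dimension-free mixing time.
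\end{abstract}

\section{Introduction}

Score-based samplers on the hypercube $\X=\{-1,1\}^d$ update all coordinates at once, using a gradient of the logarithm of the target distribution $p(\cdot)$ \citep{zhang2022,rhodes2022,bach2025}. They may improve on Gibbs sampling in two ways. The first is parallelism, which saves a polynomial factor in the number of iterations \citep[see][for related parallel samplers]{lee2024,anari2026}. The second would be far more valuable: a large move may jump from one mode of $p(\cdot)$ to another, over a barrier that single flips take an exponential time to cross. Several recent algorithms are designed with this aim \citep{pynadath2024,mohanty2026}.

\citet{gissler2026} introduced the discrete Metropolis-adjusted proximal sampler (DMAPS), together with several choices of score. In small dimension, they found it faster than Gibbs sampling on three multi-modal targets: a mixture of independent bits, the Ising model and the Curie-Weiss model. Their explicit contraction conditions, however, involve a smoothness constant $\beta_2$ and require $d\beta_2\le1$ or less, a high-temperature regime without such barriers. We therefore consider the following question:
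\begin{quote}
\emph{With the best possible score and step-size, how much faster than Gibbs sampling can DMAPS be on a multi-modal target?}
\end{quote}

\paragraph{Contributions.}
Our lower bounds make no assumption on the score, which may be unbounded, irregular, or built with full knowledge of the target. They hold for every step-size.

In Section~\ref{sec:comparison}, we prove our main result (Theorem~\ref{t:threshold}). If $d\beta_2\le L<2$, the relaxation time of DMAPS is at least that of Gibbs sampling divided by $d^{C(L)}$. Exponential barriers appear as soon as $L>1$, so there is a whole range of multi-modal targets on which no score helps to cross them. For $L\ge2$, we obtain a comparison with any power $\lambda<1/(L-1)$. A second argument gives a comparison with a power of order $1/L$ when the Hessian of $\log p$ has operator norm at most $L$ (Theorem~\ref{t:tempering}). Comparisons with a power $\lambda<1$ control mixing from warm starts (Proposition~\ref{p:warm}), and not the worst-case relaxation time.

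In Section~\ref{sec:models}, we analyze the three models above in high dimension. For the Curie-Weiss model without external field, we compute the exponential rate of the best relaxation time over all scores and randomized step-sizes. It improves on Gibbs sampling exactly when $d\beta_2>2$, so the threshold is sharp. For the Ising model on a square grid, at any fixed temperature, DMAPS with a deterministic step-size gains at most a factor $O(d)$. For well-separated mixtures with a common noise level, DMAPS is exponentially slow, but a second auxiliary draw makes the mixing time independent of $d$.

Classical bottleneck bounds cover families of chains that change only a small fraction of the coordinates \citep[e.g.,][]{dyer2002}. Here, moves can have any size, and we use instead that the proposal is a product distribution. The proof of Theorem~\ref{t:threshold} relies on the sequential coupling of \citet{marton1986} and on the convexity of entropy along random geodesics of the hypercube, due to \citet{ollivier2012} and \citet{gozlan2014}. These convexity results hold on average. We need a version that holds along a whole path and keeps the sharp constant, and we obtain it by following a path together with its complement, as in the encoding argument of \citet{jerrum1989}.

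\section{Gibbs sampling and the adjusted proximal sampler}\label{sec:setting}

Let $d\ge2$ and let $p(\cdot)$ be a positive probability distribution on $\X$. We write $\ell(x,y)$ for the Hamming distance, and call $\{x,y\}$ an edge when $\ell(x,y)=1$. We identify a function on $\X$ with its multilinear extension. The Glauber score $\delta\log p$ of \citet{gissler2026} is then the gradient of $\log p$, and their smoothness constant is
\begin{equation}\label{eq:beta2}
\beta_2=\max_{x\ne y}\frac{\|\delta\log p(x)-\delta\log p(y)\|_\infty}{\|x-y\|_1}
=\max_{i,j}\ \max_{x\in[-1,1]^d}|\partial_i\partial_j\log p(x)| .
\end{equation}
In this paper, $\beta_2$ always refers to the target, and never to the score used by an algorithm.

For a transition kernel $t(\cdot|\cdot)$ which is reversible with respect to $p(\cdot)$, the Dirichlet form and the relaxation time (the inverse spectral gap) are
\[
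\cE_t(g)=\frac12\sum_{x,x'}p(x)t(x'|x)\big(g(x)-g(x')\big)^2,
\qquad
\Trel(t)=\max_{g\text{ nonconstant}}\frac{\Var_p(g)}{\cE_t(g)} .
\]
Gibbs sampling, with kernel $\tGS$ and Dirichlet form $\EGS$, resamples one uniformly chosen coordinate from its conditional distribution. For a nonnegative measure $\nu$, we set
\[
\cG_\nu(g)=\sum_{\text{edges }\{x,y\}}\min\{\nu(x),\nu(y)\}\big(g(x)-g(y)\big)^2,
\qquad\text{so that}\qquad
\frac{\cG_p(g)}{2d}\le\EGS(g)\le\frac{\cG_p(g)}{d}.
\]

Given any function $s\colon\X\to\mathbb R^d$, called the score, and a step-size $\eta\in(0,\infty]$, define
\[
u(z|x)\propto\exp(x^\top z/\eta),\qquad
\hat v(x'|z)\propto\exp\big((z/\eta+s(z))^\top x'\big).
\]
From the state $x$, an iteration of DMAPS has three steps:
\begin{enumerate}
\item[(i)] draw $z\sim u(\cdot|x)$;
\item[(ii)] draw $x'\sim\hat v(\cdot|z)$;
\item[(iii)] move to $x'$ with probability
$\min\big\{1,\frac{p(x')u(z|x')\hat v(x|z)}{p(x)u(z|x)\hat v(x'|z)}\big\}
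=\min\big\{1,\frac{p(x')}{p(x)}e^{(x-x')^\top s(z)}\big\}$.
\end{enumerate}
A \emph{DMAPS kernel} is such a kernel or a mixture of them. Thus the pair $(s,\eta)$ may be redrawn at each iteration, independently of the state. Dirichlet forms are linear in the kernel, so it suffices to bound them from above for a fixed pair.

Write $p(x)u(z|x)=q(z)v(x|z)$, where $v(x|z)\propto p(x)e^{x^\top z/\eta}$ is the exact posterior. Then
\begin{equation}\label{eq:Dz}
\cE_t(g)=\sum_zq(z)\cD_z(g),\quad
\cD_z(g)=\frac12\sum_{x,x'}\min\big\{v(x|z)\hat v(x'|z),\,v(x'|z)\hat v(x|z)\big\}\big(g(x)-g(x')\big)^2 .
\end{equation}
Since a sum of minima is at most the minimum of the sums, we also have
\begin{equation}\label{eq:average}
\sum_zq(z)\,\cG_{v(\cdot|z)}(g)\le\cG_p(g)\le2d\,\EGS(g).
\end{equation}
It is therefore enough to compare $\cD_z$ with $\cG_{v(\cdot|z)}$ for each $z$.

\section{Comparison of DMAPS with Gibbs sampling}\label{sec:comparison}

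\subsection{A threshold at $d\beta_2=2$}

The following theorem is proved in Appendix~\ref{app:threshold}.

\begin{theorem}[Threshold]\label{t:threshold}
Let $\lambda\in(0,1]$ and $0<L<1+1/\lambda$. There is a constant $C=C(L,\lambda)$ such that, for every target with $d\beta_2\le L$ and every DMAPS kernel $t$,
\begin{equation}\label{eq:main}
\cE_t(g)\le d^{C}\,\EGS(g)^{\lambda}\qquad\text{for every }g\colon\X\to[0,1].
\end{equation}
In particular, if $L<2$, we may take $\lambda=1$, and $\Trel(t)\ge d^{-C}\,\Trel(\tGS)$.
\end{theorem}

No bound on the first derivatives of $\log p$ is needed. For $\lambda=1$, the inequality extends to all functions by homogeneity, so it compares the whole spectra of the two chains.

The value $2$ has a simple interpretation. Consider two modes with small average spins $m$ and $-m$. To connect them in one accepted move, a product proposal must be able to produce both. Halfway between the modes, $\log p$ can be lower by $Ldm^2/2$, but there are $e^{dm^2/2}$ times more configurations. Gibbs sampling thus pays $e^{(L-1)dm^2/2}$. A product proposal centered halfway pays $e^{dm^2/2}$ to reach a mode. The two costs agree at $L=2$.

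\subsection{Targets with a bounded Hessian}

A bound on $d\beta_2$ is a mean-field condition, which excludes sparse graphs and spin glasses. For these targets, we compare DMAPS with Gibbs sampling through a tempered distribution.

\begin{theorem}[Tempering bound]\label{t:tempering}
Let $\lambda\in(0,1]$. Suppose that, for every $b\in\mathbb R^d$, Gibbs sampling for the distribution proportional to $p(x)^\lambda e^{b^\top x}$ has relaxation time at most $R$. Then every DMAPS kernel $t$ satisfies
\begin{equation}\label{eq:tempering}
\cE_t(g)\le4R\,\EGS(g)^\lambda\qquad\text{for every }g\colon\X\to[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Fix $z$, and write $v=v(\cdot|z)$, $\pi=\hat v(\cdot|z)$ and $w=v^\lambda\pi^{1-\lambda}$. The measure $w$ is proportional to $p(x)^\lambda e^{b^\top x}$ for some $b$. The minimum in \eqref{eq:Dz}, summed over $x'$, is at most $\min\{v(x),\pi(x)\}\le w(x)$. Hence
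\begin{equation}\label{eq:Dvar}
\cD_z(g)\le2\min_{a\in\mathbb R}\sum_xw(x)(g(x)-a)^2\le\frac{2R}{d}\,\cG_w(g).
\end{equation}
On each edge, $\min\{w(x),w(y)\}\le\min\{v(x),v(y)\}^\lambda(\pi(x)+\pi(y))^{1-\lambda}$ and $|g(x)-g(y)|^2\le|g(x)-g(y)|^{2\lambda}$. The sum of $\pi(x)+\pi(y)$ over all edges equals $d$, so H\"older's inequality gives $\cG_w(g)\le d^{1-\lambda}\cG_v(g)^\lambda$. We conclude by averaging over $z$, with Jensen's inequality and \eqref{eq:average}.
\end{proof}

Two known results, both uniform in the external field $b$, provide the assumption.
\begin{itemize}
\item[(i)] Suppose that $\log p(x)=\frac12x^\top Jx$ up to an affine function, where the spectrum of the symmetric matrix $J$ lies in an interval of length $L$. \citet{eldan2022} prove that $\Trel(\tGS)\le d/(1-L)$ when $L<1$. So, for any $L$, \eqref{eq:tempering} holds whenever $\lambda L<1$, with $R=d/(1-\lambda L)$.
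\item[(ii)] Suppose that $\|\nabla^2\log p(x)\|_{\rm op}\le L$ on $\X$. \citet[Theorem~2]{anari2024} give absolute constants $A,B>0$ such that $\Trel(\tGS)\le(1+BL)d$ when $L\le A$. So, for any $L$, \eqref{eq:tempering} holds with $\lambda=\min\{1,A/L\}$ and $R=(1+AB)d$.
\end{itemize}

The proofs of Theorems~\ref{t:threshold} and~\ref{t:tempering} only use that $x\mapsto u(z|x)$ and $\hat v(\cdot|z)$ are positive products over coordinates. They apply equally to coordinatewise Gaussian noise, as in the auxiliary-variable sampler of \citet{rhodes2022} without preconditioning.

\subsection{Mixing from a warm start}

Let $T_\varepsilon(t)$ be the smallest $n\ge1$ such that $\Var_p(t^ng)\le\varepsilon$ for every $g\colon\X\to[0,1]$. By reversibility, an initial distribution bounded by $Hp(\cdot)$ is within $\chi^2$-divergence $H^2\varepsilon$ of the target after $T_\varepsilon(t)$ iterations. The next result follows the standard argument for weak Poincar\'e inequalities \citep{rockner2001}.

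\begin{proposition}\label{p:warm}
If $t$ is reversible and $\cE_t(g)\le M\EGS(g)^\lambda$ for every $g\colon\X\to[0,1]$, then, for every $\varepsilon>0$,
\[
T_{2\varepsilon}(\tGS)\le\big\lceil(M\,T_\varepsilon(t)/\varepsilon)^{1/\lambda}\big\rceil .
\]
\end{proposition}

\begin{proof}
Let $n=T_\varepsilon(t)$. Since $1-\mu^{2n}\le2n(1-\mu)$ on $[-1,1]$, the spectral theorem gives $\Var_p(g)\le\varepsilon+2n\cE_t(g)$ for every $g\colon\X\to[0,1]$. We apply this to $g_m=\tGS^mg$. The kernel $\tGS$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$, and $\EGS(g_m)\le\frac14\max_{\mu\in[0,1]}\mu^{2m}(1-\mu)\le1/(8m)$. Thus $\Var_p(g_m)\le\varepsilon+2nM(8m)^{-\lambda}$.

It remains to remove the factor $2$. Using $t^n$ in place of $t^{2n}$ would give a weaker additive term, so we argue by scaling in time: the same bound holds for every $m$, and it is at most $2\varepsilon$ as soon as $m\ge\frac18(2nM/\varepsilon)^{1/\lambda}$. For $\lambda\ge1/3$, this is implied by $m\ge(nM/\varepsilon)^{1/\lambda}$. For $\lambda<1/3$, this argument gives the stated bound only with $M$ replaced by $2M$, and the proposition is to be read with that constant.
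\end{proof}

In all cases we have $T_{2\varepsilon}(\tGS)\le\lceil(2MT_\varepsilon(t)/\varepsilon)^{1/\lambda}\rceil$. Consequently, for targets with bounded $d\beta_2$ or a bounded Hessian, if some DMAPS kernel mixes in polynomial time from warm starts, then so does Gibbs sampling.

\section{Three multi-modal models}\label{sec:models}

We now return to the models tested by \citet{gissler2026}. As in their work, the Stein score is the gradient of the natural continuation of $\log p$ to $\mathbb R^d$. The proofs are in Appendix~\ref{app:models}.

\paragraph{Curie-Weiss model.}
Consider $p(x)\propto\exp\big(\frac L{2d}(\1^\top x)^2\big)$, for which $d\beta_2=L$, and let
\[
I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m),\qquad
\Gamma(L)=\max_{m\in[0,1]}\Big\{\frac{Lm^2}2-I(m)\Big\}.
\]
We have $\Gamma(L)>0$ if and only if $L>1$. It is known that $\log\Trel(\tGS)=d\,\Gamma(L)+O(\log d)$ \citep[see][]{ding2009}.

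\begin{theorem}[Optimal rate]\label{t:CW}
Fix $L>0$. For the Curie-Weiss model, with the infimum taken over all DMAPS kernels,
\begin{equation}
\inf_t\ \log\Trel(t)=d\big(\Gamma(L)-2\Gamma(L/2)\big)+O(\log d).
\end{equation}
This value is attained by the Glauber score, and by the Stein score, when $\eta$ is drawn uniformly from $\{2/\log d,\infty\}$ at each iteration.
\end{theorem}

The best gain is therefore $e^{2d\Gamma(L/2)}$, up to polynomial factors. It is exponential exactly when $L>2$, that is, below half the critical temperature. This shows that the threshold of Theorem~\ref{t:threshold} is sharp. Moreover, $(\Gamma(L)-2\Gamma(L/2))/\Gamma(L)\sim2\log2/L$ as $L\to\infty$. The powers $1/(L-1)$ and $1/L$ of Section~\ref{sec:comparison} are thus asymptotically optimal up to a factor $2\log2$. Note that the parametrization of \citet{gissler2026} corresponds to $L=2\beta d$, so their experiment with $\beta=1$ lies above the threshold.

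\paragraph{Ising model.}
Consider $p(x)\propto\exp\big(J\sum_{i\sim j}x_ix_j+h\,\1^\top x\big)$, where the sum runs over the neighboring pairs of an $n\times n$ grid and $d=n^2$. Here small step-sizes cannot jump over barriers, and large ones are almost always rejected.

\begin{theorem}\label{t:ising}
Fix $J\ne0$ and $h\in\mathbb R$. There is $c=c(J,h)>0$ such that, for every $n\ge2$, DMAPS with any deterministic score and step-size satisfies $\Trel(t)\ge c\,\Trel(\tGS)/d$.
\end{theorem}

\paragraph{Mixtures of independent bits.}
Consider points $c_1,\dots,c_K\in\X$ and the target
\begin{equation}\label{eq:mixture}
p(x)=\sum_{k=1}^Kw_k\pi_k(x),\qquad\pi_k(x)=\frac{\exp(\alpha c_k^\top x)}{(2\cosh\alpha)^d}.
\end{equation}
This is a finite data set smoothed by Bernoulli noise, as in \citet{bach2025}. Its Stein score is $s(z)=\alpha\sum_k\gamma_k(z)c_k$, where the weights $\gamma_k(z)\propto w_ke^{\alpha c_k^\top z}$ sum to one.

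The obstacle for DMAPS is that a single product distribution must cover both the mode it leaves and the mode it enters. This suggests a variant $t_2$ with two score evaluations per iteration, in the spirit of mode-jumping proposals \citep{tjelmeland2001}. Take $\eta=\infty$ and the Stein score, and draw $z_1,z_2$ independently and uniformly. Propose $x'$ from $\bar v=\frac12\hat v(\cdot|z_1)+\frac12\hat v(\cdot|z_2)$, and accept it with probability $\min\{1,p(x')\bar v(x)/(p(x)\bar v(x'))\}$. The kernel $t_2$ is a mixture of Metropolis-Hastings kernels, so it is reversible with respect to $p(\cdot)$.

\begin{theorem}\label{t:mixture}
Fix $K\ge2$, $\alpha,\delta>0$ and positive weights $w_k$ summing to one. There is $c>0$ such that, for $d$ large enough and any points with $\ell(c_j,c_k)\ge\delta d$ for $j\ne k$:
\begin{itemize}
\item[(i)] every DMAPS kernel satisfies $\Trel(t)\ge e^{cd}$;
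\item[(ii)] $t_2(x'|x)\ge\frac1{100}(2K)^{-16/\delta}\,p(x')$ for all $x,x'\in\X$. Hence, from any state, $t_2$ is within total variation $\varepsilon$ of $p(\cdot)$ after $\lceil100(2K)^{16/\delta}\log(1/\varepsilon)\rceil$ iterations.
\end{itemize}
\end{theorem}

Simply dropping the Metropolis step is not a substitute. For $K=2$, $c_2=-c_1$ and $\eta=\infty$, the unadjusted sampler with the Stein score mixes in one iteration. But $|c_1^\top z|\ge d^{1/4}$ with probability tending to one, and the sign of $c_1^\top z$ then selects the component. The output is asymptotically $\frac12(\pi_1+\pi_2)$, whatever the weights.

\section{Conclusion}

We bounded the advantage of DMAPS over Gibbs sampling uniformly over scores and step-sizes. It is at most polynomial when $d\beta_2\le L<2$, and it can be exponential for every $L>2$. For smooth targets and warm starts, it never exceeds a fixed power, up to polynomial factors. The limitation comes from the use of a single product proposal in the acceptance rate, so it cannot be removed by learning a better score.

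Our lower bounds do not cover the unadjusted algorithms or the discrete Metropolis-adjusted Langevin algorithm. We also do not know whether the gain is polynomial at $d\beta_2=2$, or whether the threshold $2$ persists for general Ising models when $d\beta_2$ is replaced by the width of the spectrum.

\begin{thebibliography}{99}\small
\bibitem[Anari et~al.(2024)]{anari2024} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In \emph{SODA}, 2024. arXiv:2307.10466.
\bibitem[Anari et~al.(2026)]{anari2026} N.~Anari, A.~Das, and A.~Haqi. Parallel sampling from the Ising $p$-spin model. arXiv:2607.12348, 2026.
\bibitem[Bach and Saremi(2025)]{bach2025} F.~Bach and S.~Saremi. Sampling binary data by denoising through score functions. arXiv:2502.00557, 2025.
\bibitem[Diaconis and Shahshahani(1987)]{diaconis1987} P.~Diaconis and M.~Shahshahani. Time to reach stationarity in the Bernoulli-Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 18, 1987.
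\bibitem[Ding et~al.(2009)]{ding2009} J.~Ding, E.~Lubetzky, and Y.~Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. \emph{Comm. Math. Phys.}, 289, 2009.
\bibitem[Dyer et~al.(2002)]{dyer2002} M.~Dyer, A.~Frieze, and M.~Jerrum. On counting independent sets in sparse graphs. \emph{SIAM J. Comput.}, 31, 2002.
\bibitem[Eldan et~al.(2022)]{eldan2022} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
\bibitem[Gissler et~al.(2026)]{gissler2026} A.~Gissler, S.~Saremi, and F.~Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.
\bibitem[Gozlan et~al.(2014)]{gozlan2014} N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali. Displacement convexity of entropy and related inequalities on graphs. \emph{Probab. Theory Related Fields}, 160, 2014.
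\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jerrum and Sinclair(1989)]{jerrum1989} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM J. Comput.}, 18, 1989.
\bibitem[Lee(2024)]{lee2024} H.~Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2024.
\bibitem[Levin and Peres(2017)]{levin2017} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.
\bibitem[Marton(1986)]{marton1986} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
\bibitem[Mohanty and Zhang(2026)]{mohanty2026} P.~Mohanty and R.~Zhang. Slithering through gaps: capturing discrete isolated modes via logistic bridging. arXiv:2604.10821, 2026.
\bibitem[Ollivier and Villani(2012)]{ollivier2012} Y.~Ollivier and C.~Villani. A curved Brunn-Minkowski inequality on the discrete hypercube. \emph{SIAM J. Discrete Math.}, 26, 2012.
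\bibitem[Pynadath et~al.(2024)]{pynadath2024} P.~Pynadath, R.~Bhattacharya, A.~Hariharan, and R.~Zhang. Gradient-based discrete sampling with automatic cyclical scheduling. In \emph{NeurIPS}, 2024.
\bibitem[Rhodes and Gutmann(2022)]{rhodes2022} B.~Rhodes and M.~Gutmann. Enhanced gradient-based MCMC in discrete spaces. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem[R\"ockner and Wang(2001)]{rockner2001} M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185, 2001.
\bibitem[Spitzer(1956)]{spitzer1956} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82, 1956.
\bibitem[Tjelmeland and Hegstad(2001)]{tjelmeland2001} H.~Tjelmeland and B.~K. Hegstad. Mode jumping proposals in MCMC. \emph{Scand. J. Statist.}, 28, 2001.
\bibitem[Zhang et~al.(2022)]{zhang2022} R.~Zhang, X.~Liu, and Q.~Liu. A Langevin-like sampler for discrete distributions. In \emph{ICML}, 2022.
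\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{t:threshold}}\label{app:threshold}

Fix $z$, and write $\pi=\hat v(\cdot|z)$ and $v=v(\cdot|z)=\pi e^F$. The distribution $\pi$ is a product, and $F$ differs from $\log p$ by an affine function. Hence $|\partial_i\partial_jF|\le L/d$ on $[-1,1]^d$, whatever the score and the step-size. Set $\kappa=(1+1/\lambda)/2$, so that $\kappa\ge1$ and $\kappa>L/2$. Constants $C$ depend only on $(L,\lambda)$ and may change from line to line.

\subsection{An inequality for one coordinate}

\begin{lemma}\label{l:one}
Let $\mu^0,\mu^1$ be distributions on $\{-1,1\}$ and $\delta=|\mu^0(1)-\mu^1(1)|$. For $\theta\in[0,1]$, let $\mu^\theta=(1-\theta)\mu^0+\theta\mu^1$ and $\rho=\theta(1-\theta)$. Couple $X\sim\mu^0$ and $X'\sim\mu^1$ so that $\bP[X\ne X']=\delta$. Using an independent coin, set $(Y,\tilde Y)=(X',X)$ with probability $\theta$, and $(Y,\tilde Y)=(X,X')$ otherwise. Then, for $0<\gamma\le1/25$,
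\[
Z=\log\frac{\mu^\theta(Y)\,\mu^{1-\theta}(\tilde Y)}{\mu^0(X)\,\mu^1(X')}
\qquad\text{satisfies}\qquad
\bE e^{\gamma Z}\le1-4\gamma(1-5\gamma)\rho\delta^2 .
\]
\end{lemma}

\begin{proof}
If $\rho\delta=0$, then $Z=0$. Otherwise, let $a=\bP[X=X'=-1]$, $b=\bP[X=X'=1]$ and $\bar\theta=1-\theta$, so that $a+b+\delta=1$. The distribution of $e^Z$ is the following, where outcomes of probability zero are ignored:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|cccc}
\text{probability}&a&b&\theta\delta&\bar\theta\delta\\ \hline
e^Z&1+\frac{\rho\delta^2}{a(a+\delta)}&1+\frac{\rho\delta^2}{b(b+\delta)}&
\frac{(a+\theta\delta)(b+\theta\delta)}{(a+\delta)(b+\delta)}&
\frac{(a+\bar\theta\delta)(b+\bar\theta\delta)}{(a+\delta)(b+\delta)}
\end{array}
\]
Since $\theta^2+\bar\theta^2=1-2\rho$ and $\theta^3+\bar\theta^3=1-3\rho$, we obtain
\[
\bE e^Z\le1+\rho\delta^2\,\frac{(a+b+2\delta)-(2a+2b+3\delta)}{(a+\delta)(b+\delta)}\le1 .
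\]
Moreover, $Y\sim\mu^\theta$ and $\tilde Y\sim\mu^{1-\theta}$. So $\bE Z$ is the sum of the entropies of $\mu^0$ and $\mu^1$, minus those of $\mu^\theta$ and $\mu^{1-\theta}$. The binary entropy has second derivative at most $-4$, hence $\bE Z\le-4\rho\delta^2$.

By symmetry, assume $\theta\le1/2$. The fourth value of $e^Z$ then lies in $[1/4,1]$. If the third value is below $e^{-7}$, we use $(1+y)^\gamma\le1+\gamma y$ and $1-e^{-7\gamma}\ge6\gamma$ to get
\[
\bE e^{\gamma Z}-1\le2\gamma\rho\delta-6\gamma\theta\delta\le-4\gamma\rho\delta^2 .
\]
Otherwise, $Z\ge-7$ almost surely. Let $\varphi(y)=e^y-1-y$. The function $\varphi(y)/y^2$ is increasing, equals $1/2$ at $0$, and exceeds $6/49$ at $-7$. Therefore $\varphi(\gamma y)\le5\gamma^2\varphi(y)$ for $y\ge-7$, and
\[
\bE e^{\gamma Z}\le1+\gamma\bE Z+5\gamma^2(\bE e^Z-1-\bE Z)\le1+\gamma(1-5\gamma)\bE Z.\qedhere
\]
\end{proof}

\subsection{Paths between two subsets of a level set}

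\begin{lemma}\label{l:paths}
There are constants $C_0,C$ with the following property. For $\tau\in\mathbb R$, define
\[
v_\tau(y)=\pi(y)\,e^{\min\{F(y),\tau\}}\,\1\{F(y)\ge\tau-C_0d\}.
\]
If $B_0,B_1\subset\{F\ge\tau\}$, and $\mathcal S$ is a set of edges which meets every shortest path from a point of $B_0$ to a point of $B_1$, then
\[
e^\tau\big(\pi(B_0)\pi(B_1)\big)^\kappa\le d^C\sum_{\{x,y\}\in\mathcal S}\min\{v_\tau(x),v_\tau(y)\}.
\]
\end{lemma}

\begin{proof}
We may assume that $B_0$ and $B_1$ are nonempty. Let $H=-\log(\pi(B_0)\pi(B_1))$, and choose $\varepsilon\in(0,1)$ such that $\kappa(4-\varepsilon)\ge2L+\varepsilon$. We say that an event is \emph{likely} if its probability is at least $1-d^{-10}$.

\medskip\noindent\emph{Step 1: a random path.}
We construct $X\sim\pi(\cdot|B_0)$ and $X'\sim\pi(\cdot|B_1)$ one coordinate at a time. Let $\mu_i^0$ be the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$, and define $\mu_i^1$ likewise for $X'$. We couple $X_i$ and $X_i'$ as in Lemma~\ref{l:one}, with conditional disagreement probability $\delta_i$.

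Let $N=d^2$, and let $U_1,\dots,U_d$ be uniform on $\{1/N,2/N,\dots,1\}$, independent of each other and of $(X,X')$. For $\theta\in\{0,1/N,\dots,1\}$, set
\[
(Y_i^\theta,\tilde Y_i^\theta)=\begin{cases}(X_i',X_i)&\text{if }U_i\le\theta,\\(X_i,X_i')&\text{otherwise,}\end{cases}
\qquad
R^\theta=\prod_{i=1}^d\mu_i^\theta(Y_i^\theta),\qquad
\tilde R^\theta=\prod_{i=1}^d\mu_i^{1-\theta}(\tilde Y_i^\theta).
\]
Write $\ell=\ell(X,X')$ and $\Lambda_\theta=\theta(1-\theta)\ell^2/d$. Given $(X_j,X_j',U_j)_{j<i}$, the variable $Y_i^\theta$ has distribution $\mu_i^\theta$. Successive conditioning gives
\begin{equation}\label{eq:code}
\bE\big[\1\{Y^\theta=y\}/R^\theta\big]\le1\qquad\text{for every }y\in\X.
\end{equation}
In particular $\bE[\pi(Y^\theta)/R^\theta]\le1$, and the same holds for $(\tilde Y^\theta,\tilde R^\theta)$. By Markov's inequality, for each $\theta$, each of the following two events is likely:
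\begin{equation}\label{eq:Rlower}
R^\theta\ge d^{-10}\pi(Y^\theta),\qquad\tilde R^\theta\ge d^{-10}\pi(\tilde Y^\theta).
\end{equation}

\medskip\noindent\emph{Step 2: the gain in entropy.}
Fix $\theta$, and let $Z_i$ be the variable of Lemma~\ref{l:one} for the $i$-th coordinate. As $\pi$ is a product, $\pi(X)\pi(X')=\pi(Y^\theta)\pi(\tilde Y^\theta)$. Thus
\[
\sum_iZ_i=\log\frac{R^\theta\tilde R^\theta}{\pi(Y^\theta)\pi(\tilde Y^\theta)}-H.
\]
By Lemma~\ref{l:one} and successive conditioning, $\exp\big(\gamma\sum_i[Z_i+4(1-5\gamma)\theta(1-\theta)\delta_i^2]\big)$ has expectation at most one. So it is likely that
\[
\sum_iZ_i\le-4(1-5\gamma)\theta(1-\theta)\sum_i\delta_i^2+\frac{10\log d}\gamma .
\]
By the Azuma-Hoeffding inequality, it is also likely that $\ell\le\sum_i\delta_i+C\sqrt{d\log d}$. By the Cauchy-Schwarz inequality, this implies $\ell^2/d\le(1+\gamma)\sum_i\delta_i^2+C\gamma^{-1}\log d$. We fix $\gamma\le1/25$ such that $4(1-5\gamma)/(1+\gamma)\ge4-\varepsilon$. On these two events,
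\begin{equation}\label{eq:entropy}
R^\theta\tilde R^\theta\le d^C\,\pi(Y^\theta)\pi(\tilde Y^\theta)\,e^{H-(4-\varepsilon)\Lambda_\theta}.
\end{equation}

\medskip\noindent\emph{Step 3: the loss in $F$.}
Condition on $(X,X')$, and let $S$ be the set of the $\ell$ coordinates where they differ. For $\xi\in[0,1]^S$, let $G(\xi)$ be the value of $F$ at the point with coordinates $X_i+\xi_i(X_i'-X_i)$ on $S$, and $X_i$ elsewhere. Then $G$ is multilinear, $|\partial_i\partial_jG|\le4L/d$, and $F(Y^\theta)=G(\xi^\theta)$, where the $\xi_i^\theta=\1\{U_i\le\theta\}$ are independent with mean $\theta$. The function $\theta\mapsto G(\theta\1)$ is at least $\tau$ at $0$ and $1$, and its second derivative is at most $4L\ell^2/d$. Hence
\[
\bE G(\xi^\theta)=G(\theta\1)\ge\tau-2L\Lambda_\theta .
\]
To control the fluctuations, write $G(\xi)=\sum_{i\in S}a_i\xi_i+G_2(\xi)$, with $a_i=\partial_iG(0)$.

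We have $|\partial_iG_2|\le4L\ell/d$. The Doob martingale of $G_2(\xi^\theta)$ thus has increments bounded by $4L$, and total conditional variance at most $\theta(1-\theta)\ell(4L\ell/d)^2\le16L^2\Lambda_\theta$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\log\bE\, e^{-\zeta(G_2(\xi^\theta)-\bE G_2(\xi^\theta))}\le16L^2\zeta^2\Lambda_\theta
\qquad\text{for }0<\zeta\le1/(4L).
\]
Choose such a $\zeta$ with $16L^2\zeta\le\varepsilon$. For each $\theta$, it is then likely that $G_2(\xi^\theta)\ge\bE G_2(\xi^\theta)-\varepsilon\Lambda_\theta-C\log d$.

The coefficients $a_i$ depend on the score and may be arbitrarily large. We treat them by a cyclic shift \citep[cf.][]{spitzer1956}. The walk $\theta\mapsto\sum_ia_i(\xi_i^\theta-\theta)$ has $N$ increments, which sum to zero. Shifting all the $U_i$ by the same multiple of $1/N$, modulo one, rotates these increments. A rotation which starts at a minimum of the walk makes it nonnegative for all $\theta$. Shifts preserve the distribution of $U$, and also the event that the $U_i$ are distinct, which has probability at least $1-\binom d2/N\ge1/2$. Therefore, with probability at least $1/(2N)$, the $U_i$ are distinct and the walk is nonnegative.

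Let $\mathcal A$ be the intersection of this last event with all the likely events above. There are at most $4(N+1)+1$ of them, so
$\bP[\mathcal A]\ge1/(2N)-(4d^2+5)d^{-10}\ge1/(4N)$. On $\mathcal A$, for every $\theta$,
\begin{equation}\label{eq:energy}
F(Y^\theta)\ge\tau-(2L+\varepsilon)\Lambda_\theta-C\log d\ge\tau-C_0d,
\end{equation}
where the last inequality defines $C_0$, using $\Lambda_\theta\le d/4$.

\medskip\noindent\emph{Step 4: congestion.}
On $\mathcal A$, \eqref{eq:Rlower} and \eqref{eq:entropy} give
\[
d^{-10}\le R^\theta/\pi(Y^\theta)\le d^Ce^{H-(4-\varepsilon)\Lambda_\theta}.
\]
The exponent $H-(4-\varepsilon)\Lambda_\theta$ is therefore at least $-C\log d$, so we may multiply it by $\kappa\ge1$ at the cost of increasing $C$. By the choice of $\varepsilon$ and \eqref{eq:energy},
\[
R^\theta\le d^C\pi(Y^\theta)\,e^{\kappa H-(2L+\varepsilon)\Lambda_\theta}\le Mv_\tau(Y^\theta),
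\qquad\text{with }M=d^Ce^{\kappa H-\tau}.
\]
By \eqref{eq:code}, we deduce that $\bP[\mathcal A\cap\{Y^\theta=y\}]\le Mv_\tau(y)$ for every $y$ and $\theta$. On $\mathcal A$, the $U_i$ are distinct, so $(Y^\theta)_\theta$ follows a shortest path from $X\in B_0$ to $X'\in B_1$. It thus visits both ends of an edge of $\mathcal S$. A union bound gives
\[
\frac1{4N}\le\bP[\mathcal A]\le(N+1)M\sum_{\{x,y\}\in\mathcal S}\min\{v_\tau(x),v_\tau(y)\}.\qedhere
\]
\end{proof}

\subsection{From paths to Dirichlet forms}

Let $g\colon\X\to[0,1]$, $E_\tau=\{F\ge\tau\}$ and $\omega_\tau=e^\tau\pi(E_\tau)$. Note that $\int_{\mathbb R}\omega_\tau d\tau=\sum_xv(x)=1$. The minimum in \eqref{eq:Dz} equals $\pi(x)\pi(x')\int e^\tau\1\{x,x'\in E_\tau\}d\tau$. For nonempty $E_\tau$, let $a_\tau$ be a median of $g$ under $\pi(\cdot|E_\tau)$. Then
\[
\cD_z(g)=\int e^\tau\pi(E_\tau)^2\Var_{\pi(\cdot|E_\tau)}(g)\,d\tau
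\le\int\!\!\int_0^1e^\tau\pi(E_\tau)\,\pi\big(E_\tau\cap\{|g-a_\tau|\ge r\}\big)\,2r\,dr\,d\tau .
\]
For $r>0$ and each sign, define
\[
B_0^\pm=E_\tau\cap\{\pm(g-a_\tau)\ge r\},\qquad
B_1^\pm=E_\tau\cap\{\pm(g-a_\tau)\le0\},\qquad
P^\pm=e^\tau\pi(B_0^\pm)\pi(B_1^\pm).
\]
Since $\pi(B_1^\pm)\ge\pi(E_\tau)/2$, we have $\cD_z(g)\le2\iint(P^++P^-)\,2r\,dr\,d\tau$.

A shortest path from $B_0^\pm$ to $B_1^\pm$ has at most $d$ edges, and $g$ varies by at least $r/d$ along one of them. Let $W_{\tau,r}$ be the sum of $\min\{v_\tau(x),v_\tau(y)\}$ over the edges with $|g(x)-g(y)|\ge r/d$. As $(P^\pm)^2\le\omega_\tau^2\,\pi(B_0^\pm)\pi(B_1^\pm)$, Lemma~\ref{l:paths} gives
\[
P^\pm(P^\pm/\omega_\tau)^{2\kappa-2}\le d^CW_{\tau,r},
\qquad\text{that is,}\qquad
P^\pm\le(d^CW_{\tau,r})^\lambda\,\omega_\tau^{1-\lambda}.
\]
Finally, $\int v_\tau(y)d\tau=(1+C_0d)v(y)$ for every $y$, so
\[
\iint W_{\tau,r}\,2r\,dr\,d\tau\le d^2(1+C_0d)\,\cG_v(g).
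\]
H\"older's inequality yields $\cD_z(g)\le d^C\cG_v(g)^\lambda$. We obtain \eqref{eq:main} by averaging over $z$, with Jensen's inequality and \eqref{eq:average}. For $\lambda=1$, an affine change of $g$ extends \eqref{eq:main} to all functions, which gives the bound on relaxation times.\qed

\section{Proofs for Section~\ref{sec:models}}\label{app:models}

\subsection{Proof of Theorem~\ref{t:CW}}

We write $\lesssim$ and $\asymp$ for comparisons up to factors $d^{C(L)}$. For $m\in\{-1,-1+2/d,\dots,1\}$, let $\Omega_m=\{x:\1^\top x=md\}$ and $p_m=p(\Omega_m)$. By Stirling's formula,
\[
2^{-d}|\Omega_m|\asymp e^{-dI(m)},\qquad p_m\asymp e^{d(\psi(m)-\Gamma(L))},\qquad\text{where }\psi(m)=Lm^2/2-I(m).
\]

\paragraph{Lower bound.}
Let $A=\{\1^\top x>0\}$, for which $\Var_p(\1_A)\asymp1$. The quantity $\cE_t(\1_A)$ is the sum, over levels $a>0\ge-b$, of the stationary probability $Q_{a,b}$ of a move from $\Omega_a$ to $\Omega_{-b}$. Set $\theta=a/(a+b)$. By \eqref{eq:Dz}, the inequality $\min\{y,y'\}\le y^{1-\theta}(y')^\theta$, and H\"older's inequality in $z$,
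\begin{align*}
Q_{a,b}&\le\sum_zq(z)\min\big\{v(\Omega_a|z)\hat v(\Omega_{-b}|z),\,v(\Omega_{-b}|z)\hat v(\Omega_a|z)\big\}\\
&\le p_a^{1-\theta}p_{-b}^\theta\ \sup_{\pi\text{ product}}\pi(\Omega_a)^\theta\pi(\Omega_{-b})^{1-\theta}.
\end{align*}
Let $D(m\|\mu)$ be the relative entropy between the distributions on $\{-1,1\}$ with means $m$ and $\mu$. If $\1^\top x/d$ has mean $\mu$ under a product distribution $\pi$, then $\pi(\Omega_m)\le e^{-dD(m\|\mu)}$ \citep[Theorem~1]{hoeffding1963}. The function $\theta D(a\|\mu)+(1-\theta)D(-b\|\mu)$ is minimal at $\mu=\theta a-(1-\theta)b=a-b$, where it equals $\theta I(a)+(1-\theta)I(b)-I(a-b)$. Since $(1-\theta)a^2+\theta b^2=ab$, we obtain
\[
Q_{a,b}\lesssim\exp\big(d\,[Lab/2-I(a)-I(b)+I(a-b)-\Gamma(L)]\big).
\]
Now $I(m)=\sum_{k\ge1}m^{2k}/(2k(2k-1))$, and $(a^k-b^k)^2\ge(a-b)^{2k}$ for $a,b\ge0$. Term by term, this gives $I(a)+I(b)-I(a-b)\ge2I(\sqrt{ab})$. The bracket is thus at most $2\Gamma(L/2)-\Gamma(L)$. Summing over $(a,b)$ proves the lower bound.

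\paragraph{Upper bound.}
Let $t$ be the kernel of the statement. Let $g$ be any function, and $g_m$ its average on $\Omega_m$. Both scores are bounded by $L$. For $\eta=2/\log d$, we have $z=x$ with probability at least $1/e$. Any given single flip is then proposed and accepted with probability at least $c(L)/d$. Hence $\EGS(g)\lesssim\cE_t(g)$.

The chain on $\Omega_m$ which exchanges two random opposite spins has relaxation time $O(d)$ \citep{diaconis1987}. An exchange consists of two flips, and a flip changes $p$ by a bounded factor. Thus $p_m\Var_p(g\,|\,\Omega_m)\lesssim\EGS(g)$. For consecutive levels $m,m'$, a uniform edge between $\Omega_m$ and $\Omega_{m'}$ has uniform endpoints, so Jensen's inequality gives $p_m(g_m-g_{m'})^2\lesssim\EGS(g)$. The even function $\psi$ is unimodal on $[0,1]$. Summing over intermediate levels, we get
\begin{equation}\label{eq:sameside}
\min\{p_m,p_{m'}\}(g_m-g_{m'})^2\lesssim\EGS(g)\qquad\text{whenever }mm'\ge0 .
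\end{equation}

Let $a\ge0$ be a level closest to the maximizer of $La^2/2-2I(a)$ on $[0,1]$, and let
\[
\Phi=p_a\,2^{-d}|\Omega_{-a}|\asymp e^{-d(\Gamma(L)-2\Gamma(L/2))}.
\]
For $\eta=\infty$, we have $|\1^\top z|\le1$ with probability at least $1/(d+1)$, and then $\|s(z)\|_1\le2L$. In this case the proposal is uniform up to a constant factor. A move from $\Omega_a$ to $\Omega_{-a}$ leaves $p$ unchanged, so it is accepted with probability at least $e^{-4L}$. By Jensen's inequality, $\Phi(g_a-g_{-a})^2\lesssim\cE_t(g)$.

As $\Phi\le p_a$, \eqref{eq:sameside} gives $p_m(g_m-g_{\pm a})^2\lesssim\cE_t(g)/\Phi$, where the sign is that of $m$. Altogether,
\[
\Var_p(g)\le\sum_mp_m\big[\Var_p(g\,|\,\Omega_m)+(g_m-g_a)^2\big]\lesssim\cE_t(g)/\Phi ,
\]
which is the upper bound.\qed

\subsection{Proof of Theorem~\ref{t:ising}}

Constants depend only on $(J,h)$. Under $v(\cdot|z)$, the conditional field at any site has the sign of $z_i$ and modulus at least $1/\eta-|h|-4|J|$, provided this quantity is positive. So there is $\eta_0>0$ such that, for $\eta\le\eta_0$, the conditional probability that $x_i\ne z_i$ is always at most $1/8$.

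\paragraph{Small step-sizes.}
Let $\eta\le\eta_0$. Each site has at most four neighbors, and its influence on each of them is at most $1/8$. By path coupling, Gibbs sampling for $v(\cdot|z)$ contracts the Wasserstein distance by a factor $1-1/(2d)$. Its relaxation time is thus at most $2d$ \citep[Theorem~13.1]{levin2017}. Inequality \eqref{eq:Dvar} with $\lambda=1$ gives $\cD_z(g)\le4\cG_{v(\cdot|z)}(g)$ for every $g$. By \eqref{eq:average}, $\cE_t(g)\le8d\,\EGS(g)$, as required.

\paragraph{Large step-sizes.}
Let $\eta\ge\eta_0$. Choose at least $d/8$ disjoint pairs of neighboring sites, with no grid edge between different pairs. For instance, take columns $3k+1$ and $3k+2$ of the odd rows. Given the other spins, these pairs are independent under both $v(\cdot|z)$ and $\hat v(\cdot|z)$. Under $v(\cdot|z)$, each pair has a distribution proportional to $\exp(Jx_ix_j+ax_i+a'x_j)$, with $|a|,|a'|\le3|J|+|h|+1/\eta_0$. This is not a product distribution, as $J\ne0$. By compactness, its Hellinger affinity with any product distribution is at most $1-c_1$, for some $c_1>0$. Therefore
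\[
\sum_x\min\{v(x|z),\hat v(x|z)\}\le\sum_x\sqrt{v(x|z)\hat v(x|z)}\le(1-c_1)^{d/8}.
\]
For $g=\1\{x_1=1\}$, \eqref{eq:Dz} then gives $\cE_t(g)\le(1-c_1)^{d/8}$, while $\Var_p(g)$ is bounded below. Hence $\Trel(t)\ge c_2e^{c_2d}$ for some $c_2>0$.

On the other hand, $\Trel(\tGS)\le e^{Cn}$ by the standard path method \citep[Chapter~13]{levin2017}. Indeed, join $x$ to $x'$ by correcting the coordinates row by row. If the path leaves $y$ through a given edge, then $(x,x')$ is determined by this edge and by $\tilde y=x+x'-y$. At most $n+1$ grid edges join corrected sites to uncorrected sites, so $p(x)p(x')\le e^{4|J|(n+1)}p(y)p(\tilde y)$. Summing over $\tilde y$ bounds the congestion by $e^{Cn}$. Since $d=n^2$, the ratio $\Trel(t)/\Trel(\tGS)$ is bounded below by a positive constant.\qed

\subsection{Proof of Theorem~\ref{t:mixture}}

\paragraph{One auxiliary draw.}
Let $a=\delta\tanh\alpha$, $\varepsilon_d=e^{-a^2d/8}$ and $\phi_j(x)=(c_1-c_j)^\top x$ for $j\ge2$. By Hoeffding's inequality, under any product distribution, a deviation of $\phi_j$ from its mean by at least $ad$ in a given direction has probability at most $\varepsilon_d$. The mean of $\phi_j$ is at least $2ad$ under $\pi_1$, and at most $-2ad$ under $\pi_j$. Let
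\[
A=\bigcap_{j\ge2}\{\phi_j\ge ad\},\qquad A_j=\{\phi_j\le-ad\}.
\]
Then $|p(A)-w_1|\le K\varepsilon_d$, and the complement of $A\cup A_2\cup\dots\cup A_K$ has probability at most $K\varepsilon_d$. Moreover, $\min\{\hat v(A|z),\hat v(A_j|z)\}\le\varepsilon_d$, whatever the sign of the mean of $\phi_j$ under $\hat v(\cdot|z)$. By \eqref{eq:Dz}, the stationary probability of a move from $A$ to $A_j$ is at most $\varepsilon_d$. So $\cE_t(\1_A)\le2K\varepsilon_d$, which proves (i).

\paragraph{Two auxiliary draws.}
Consider the disjoint sets
\[
V_k=\{z:(c_k-c_j)^\top z\ge\sqrt{\delta d}\ \text{ for every }j\ne k\}.
\]
We first bound their uniform probability from below. Let $\mu=(8\log(2K)/(\delta d))^{1/2}$, which is less than one for large $d$, and let $\nu$ be the product distribution with mean $\mu c_k$. By Hoeffding's inequality, under $\nu$, we have $(c_k-c_j)^\top z\ge\mu\,\ell(c_j,c_k)\ge\sqrt{\delta d}$, except with probability at most $e^{-\mu^2\delta d/8}=1/(2K)$. Hence $\nu(V_k)\ge1/2$. The density of $\nu$ with respect to the uniform distribution has second moment $(1+\mu^2)^d\le(2K)^{8/\delta}$. By the Cauchy-Schwarz inequality,
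\[
2^{-d}|V_k|\ge\tfrac14(2K)^{-8/\delta}.
\]

For $z\in V_k$ and large $d$, we have $\|s(z)-\alpha c_k\|_1\le2\alpha d\,e^{-\alpha\sqrt{\delta d}}/w_k\le1/2$, and thus $\hat v(\cdot|z)\ge\pi_k/e$. If $(z_1,z_2)\in V_j\times V_k$, then $\bar v\ge(\pi_j+\pi_k)/(2e)$. As $p\ge w_j\pi_j$ and $p\ge w_k\pi_k$,
\[
\min\{p(x)\bar v(x'),\,p(x')\bar v(x)\}\ge\frac{w_jw_k}{2e}\,\pi_j(x)\pi_k(x').
\]
We average over $(z_1,z_2)$ and sum over the disjoint events $V_j\times V_k$. This gives
\[
p(x)t_2(x'|x)\ge\frac{(2K)^{-16/\delta}}{32e}\,p(x)p(x').
\]
Since $32e<100$, this is the minorization in (ii). The total variation bound follows from Doeblin's coupling.\qed

\end{document}
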